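# Two Views Suffice: Jensen–Shannon Consistency Is Minimax Optimal for Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Englesson and Azizpour found that the consistency term of their generalized Jensen–Shannon (GJS) loss protects networks from label noise, and they left its theoretical justification open. We prove that this term is optimal. For every softmax architecture, augmentation and set of training inputs, minimizing the mean absolute error plus a suitably weighted two-view consistency term recovers the clean labels as well as any algorithm can on the hardest subset of those inputs, up to a constant factor. The factor depends only on the noise level and, logarithmically, on the number of classes. No single-view method has such a guarantee, and $m$ views lose a factor of order $\log m$. Under one further assumption, the original GJS loss also removes symmetric noise whenever this benchmark does.

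## 1 Introduction

A large network can fit almost any labels it is given, including the wrong ones. Englesson and Azizpour [1] countered this with the GJS loss, which asks the predictions on several augmented views of an example to agree. Their ablations attribute the gain to this consistency term, but they proved exact robustness only in a limit where the term disappears. They name the missing proof as their main limitation, and they also ask why additional views hurt at high noise rates. Our answer starts from two observations.

Observation I: *The usual notion of robustness compares population risks, so it cannot see memorization.*

Observation II: *Fitting a wrong label on most views can be far easier than fitting it on nearly all of them.*

By the first, the benefit of consistency should be sought on a finite sample. By the second, the relevant quantity is the capacity to memorize consistently, which can be small even when the ordinary capacity is unlimited. Our contributions are the following.

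- We prove that a network which fits noise beyond this capacity must be inconsistent (Theorem 1).
- We prove that mean absolute error (MAE) plus two-view consistency is minimax optimal up to a constant factor, for each architecture and augmentation separately (Theorem 2). The noise may be instance-dependent, the augmentation may be imperfect, and views of different examples need not overlap.
- We show that one view can be worse by a factor linear in the sample size, and that $m$ views can be worse by a factor of order $\log m$ (Propositions 2 and 3).
- We give a guarantee for the unmodified GJS loss in which its consistency term stays active (Theorem 3).

## 2 Jensen–Shannon Consistency

We first describe the setting, the loss and the benchmark. We then connect the benchmark to memorization and consistency to noise fitting, which leads to the main theorem. All proofs are in Appendix A.

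### 2.1 Background & Motivation

**Softmax classifiers.** Let $K\ge2$, and let $\mathcal Z$ be any nonempty set of measurable logit maps $z:\mathbb X\to\mathbb R^K$ that is closed under $z\mapsto sz+\mathbf c$ for $s>0$ and $\mathbf c\in\mathbb R^K$. Every network with an unconstrained affine last layer qualifies. Put
$$\mathcal F=\{\operatorname{softmax}\circ z: z\in\mathcal Z\},\qquad \mathcal H=\{\arg\max z:z\in\mathcal Z\},$$
with ties going to the smallest index. We identify a rule $h\in\mathcal H$ with its one-hot output. It is then a pointwise limit of members of $\mathcal F$, namely of $\operatorname{softmax}(s^2z-s(1,\dots,K))$ as $s\to\infty$.

**Views.** Fix inputs $x_1,\dots,x_N$. A view of $x_i$ is a draw from an arbitrary distribution $\mathcal A(x_i)$. For $f\in\mathcal F\cup\mathcal H$ and labels $y\in[K]^N$, let
$$\bar f_i=\mathbb E_{\tilde x\sim\mathcal A(x_i)}f(\tilde x),\qquad R(f;y)=\sum_{i=1}^N\big(1-\bar f_i(y_i)\big).$$
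Thus $R$ is half the total MAE. The labels $\arg\max\bar f_i$ contain at most $2R(f;y)$ errors. We write $d$ for Hamming distance, and logarithms are natural.

**Noisy labels.** The learner sees independent labels $\tilde y_i\in[K]\cup\{\bot\}$. The symbol $\bot$ marks a missing label, and $\bar f_i(\bot)=0$. The noise has *margin* $\gamma\in(0,1]$ if
$$\Pr(\tilde y_i=y_i)-\Pr(\tilde y_i=k)\ge\gamma\qquad\text{for all $i$ and all classes }k\ne y_i.$$
This allows asymmetric and instance-dependent noise. *Symmetric noise of rate* $\eta$ resamples each label uniformly with probability $\eta$, and has margin $1-\eta$.

**Motivation.** Ghosh et al. [2] call a loss robust if minimizers of its noisy population risk also minimize its clean risk. MAE already has this property under symmetric noise, so consistency has nothing to improve. We ask the same question of the *empirical* risk: how large is $R(\hat f;y)$ when $\hat f$ was fitted to one draw of $\tilde y$?

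### 2.2 Definitions

**Loss function.** With $H$ the Shannon entropy, let
$$D_{\rm GJS}(p^{1},\dots,p^{m})=H\Big(\frac1m\sum_jp^{j}\Big)-\frac1m\sum_jH(p^{j}),$$
and write $D_{\rm JS}$ when $m=2$. With $m\ge2$ independent views of each input, define
$$\operatorname{Con}_m(f)=\sum_i\mathbb E\,D_{\rm GJS}\big(f(\tilde x_i^{1}),\dots,f(\tilde x_i^{m})\big),\qquad L_{\lambda,m}(f)=R(f;\tilde y)+\lambda\operatorname{Con}_m(f).$$
Here $m$ is the $M-1$ of [1]. In that paper, a single parameter $\pi_1$ controls both terms: as $\pi_1\to1$, the supervised term tends to $R$ and the consistency weight tends to zero. The loss $L_{\lambda,m}$ takes the first limit and leaves the weight free. A *minimizer* of a loss is any member of $\mathcal F$ whose value is within $1$ of the infimum.

**Benchmark.** Fix a rate $\eta\in(0,1)$ and a budget $a\in(0,N]$. The budget accounts for model error and for views that destroy the label. For $S\subseteq[N]$, the labelings that the architecture can fit are
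$$\mathcal Y(S)=\Big\{y\in[K]^S:\ \sum_{i\in S}\big(1-\bar h_i(y_i)\big)\le a\ \text{ for some }h\in\mathcal H\Big\}.$$
Under symmetric noise of rate $\eta$, define
$$\mathrm{OPT}=\max_{S\subseteq[N]}\ \min_{\psi}\ \max_{y\in\mathcal Y(S)}\ \mathbb E\,d\big(\psi(\tilde y),y\big).$$
The minimum is over all randomized maps $\psi:[K]^S\to[K]^S$. They may depend on the inputs, $\mathcal H$, $\mathcal A$, $a$ and $\eta$, and they need not output a network. In particular, $\mathrm{OPT}$ is at most the worst-case error of any algorithm on training sets of size at most $N$.

Throughout, we use
$$r=1+\frac{2\,\mathrm{OPT}}{\eta},\qquad \kappa=\log\frac{4K}{\eta},\qquad \lambda_0=\frac{2^{16}\,r}{a\gamma}.$$
A *tail variable* is a random $t\ge0$ with $\Pr(t>s)\le e^{-s}$ for all $s\ge0$. It satisfies $\mathbb Et\le1$.

### 2.3 OPT's Connection to Memorization

Let $\mathrm{Cap}$ be the largest $|S|$ such that $\mathcal Y(S)$ contains a binary cube $\prod_{i\in S}\{k_i,k_i'\}$ with $k_i\neq k_i'$. This is the capacity for consistent memorization.

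**Proposition 1.** *We have $r\ge a$ and*
$$\frac\eta2\,\mathrm{Cap}\ \le\ \mathrm{OPT}\ \le\ \max_S\frac{2(1+\log|\mathcal Y(S)|)}{(1-\eta)^2}\ \le\ \frac{2\big(1+\mathrm{Cap}\cdot\log(NK^2)\big)}{(1-\eta)^2}.$$

For example, take binary linear classifiers, and suppose that with probability $\rho$ the augmentation applies a fixed linear map of rank $k$, such as downsampling. Every member of $\mathcal Y(S)$ is within distance $a/\rho$ of a linear labeling of the downsampled inputs. Hence $|\mathcal Y(S)|\le(N+1)^{k+1+a/\rho}$, and $\mathrm{OPT}$ has a bound independent of the input dimension. The same classifiers may be able to memorize every label on the remaining views.

### 2.4 Consistency's Connection to Noise Fitting

Englesson and Azizpour observed that consistency falls as a network fits noise. The next theorem shows that this is forced.

**Theorem 1.** *For any $y\in[K]^N$ and any noise with margin $\gamma$, there is a tail variable $t$ such that, simultaneously for all $f\in\mathcal F$,*
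$$\big[d(y,\tilde y)-R(f;\tilde y)\big]+\frac\gamma2R(f;y)\ \le\ \lambda_0\operatorname{Con}_2(f)+\frac{2^{11}\kappa r}{\gamma^2}+\frac{16t}{\gamma}.$$

The bracket is the amount by which $f$ fits the noisy labels better than the true labels do. Beyond a constant multiple of $\mathrm{OPT}+1$, every such gain requires a proportional amount of inconsistency.

The proof meets two obstacles. First, $\mathcal F$ can be arbitrarily complex, so uniform convergence is unavailable. We instead describe a rule by a sparse, noisy sample of its consistent predictions, and use the minimax estimator itself to decode that description.

Second, $D_{\rm JS}$ is quadratic in small disagreements. Passing from soft to hard predictions by Cauchy–Schwarz would therefore require a weight of order $(r/a)^2$, which is too large for optimality. We avoid the square by capping the cost of each inconsistent example at one.

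### 2.5 Noise Robustness

**Theorem 2 (main).** *Let $y\in\mathcal Y([N])$, let the noise have margin $\gamma$, and let $\lambda\ge\lambda_0$. With $t$ from Theorem 1, every minimizer $\hat f$ of $L_{\lambda,m}$ satisfies*
$$R(\hat f;y)\le\frac{4\lambda a(1+\log m)}{\gamma}+\frac{2^{12}\kappa r}{\gamma^3}+\frac{32t}{\gamma^2}.$$
*In particular, for $m=2$, $\lambda=\lambda_0$ and an absolute constant $C$,*
$$\boxed{\ \mathbb E\,R(\hat f;y)\ \le\ \frac{C\log(4K/\eta)}{\eta\,\gamma^3}\,\big(\mathrm{OPT}+1\big).\ }$$

The factor does not depend on the architecture, the augmentation, the inputs, $N$ or $a$. The benchmark faces only symmetric noise of a known rate, while the loss faces any noise with margin $\gamma$. The bound holds for every minimizer, so it needs no early stopping.

The result extends to test inputs that enter the consistency term without labels. Define $\mathrm{OPT}_{\rm test}$ like $\mathrm{OPT}$, except that each label is hidden independently with probability $1/2$ and only errors at hidden positions count.

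**Corollary 1.** *In the setting of Theorem 2, hide each label independently with probability $1/2$, and let $\hat f$ minimize $L_{2\lambda_0,2}$. The labels $\arg\max\bar{\hat f}_i$ make at most*
$$\frac{C\log(4K/\eta)}{\eta\gamma^3}(\mathrm{OPT}_{\rm test}+1)$$
*errors at hidden positions in expectation, for an absolute constant $C$.*

## 3 Related Works

The theory of *robust loss functions* [1, 2, 3] compares population risks. Objectives that add a freely weighted Jensen–Shannon consistency term to a supervised loss have been used in practice [4, 5], so we claim no novelty for the form of $L_{\lambda,m}$.

Existing guarantees for *consistency regularization* use expansion of the augmentations [6, 7], or particular models such as linear regression and two-layer networks [7]. Yang et al. [7] view consistency as a reduction of the function class, as we do. Zheng and Teng [8] bound the risk of single-view augmented training under label noise. Theorem 2 instead compares a consistency loss with all algorithms, on every class.

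*Optimality of empirical risk minimization* under label noise is studied in [9, 10, 11, 12]. The closest work is by Zhivotovskiy and Hanneke [10], who give class-dependent upper bounds through local entropy, and lower bounds under a regularity condition. They treat random inputs and obtain sharper dependence on the margin. These analyses control the complexity of the whole class and have no augmentations. With augmentations, unregularized risk minimization can be far from optimal (Proposition 2).

A rule restricted to the examples where it is consistent is a *partial concept* [13]. Attias et al. [14] use this idea for adversarial robustness, with a dimension from [15] of which $\mathrm{Cap}$ is an averaged version. Zou [16] determined the optimal agnostic sample complexity of partial classes. These works give rates in terms of a dimension and do not analyze a consistency loss.

Several of our *tools* are borrowed. Learners have been turned into covers in [17, 18], and for partial classes in [19]. Our change of measure is the PAC-Bayesian one [20]. The rounding is the correlated rounding of Kleinberg and Tardos [21], in the exponential-clock form of [22]. Inequality (6) appears in Topsøe [23].

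## 4 Towards a Better Understanding of the Consistency Term

Both lower bounds below use one linear model with $K=2$ and symmetric noise of rate $\eta$. Inputs are probability vectors in $\mathbb R^{N+2}$, and logits are arbitrary affine maps. The augmentation crops $x$ to the basis vector $\mathbf b_j$ with probability $x(j)$. Call a training set *anchored* if each input puts mass at least $1/2$ on coordinate $1$ or on coordinate $2$.

**Is the second view needed?** Call a method *single-view* if its output depends on the data only through the pooled distribution of labeled views, $\frac1N\sum_i\mathcal A(x_i)\otimes\delta_{\tilde y_i}$. This covers augmented training with cross entropy, MAE, generalized cross entropy or the JS loss. It also allows any fixed regularizer, randomization and early stopping.

**Proposition 2.** *Every anchored training set has $\mathrm{OPT}\le8a+6/(1-\eta)^2$. For every single-view method, there is an anchored training set, fitted exactly by a rule in $\mathcal H$, on which the output $\hat f$ has*
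$$\mathbb E\,R(\hat f;y)\ge\eta N/4-\sqrt N.$$

With $a=1$, Theorem 2 gives an error on these sets that is bounded independently of $N$.

**Do further views help?** In the worst case they hurt, even after the weight is retuned.

**Proposition 3.** *Fix $m\ge2$ and $\eta$, and let $a=\sqrt N$. For all large $N$ and every $\lambda\ge0$, there is an anchored training set with $y\in\mathcal Y([N])$ on which, with probability at least $1/2$, every minimizer of $L_{\lambda,m}$ has*
$$R(\hat f;y)\ge\frac{a\log m}{32(1-\eta)}.$$

So the factor $\log m$ in Theorem 2 is tight, and heavy noise amplifies it. A small weight permits memorization. With a large weight, a rare misleading view costs about $\log m$, while a correctly classified example earns only $1-\eta$. A constant prediction then beats every accurate one. This supports the explanation conjectured in [1], although we have not shown that it is the cause in those experiments.

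**Is the original GJS loss robust too?** For $\pi=\pi_1\in(0,1)$, the two-view loss of [1] is, up to scaling,
$$L^{\rm GJS}_\pi(f)=\frac1\pi\sum_i\mathbb E\Big[H\Big(\pi\mathbf e^{(\tilde y_i)}+\tfrac{1-\pi}2(p+p')\Big)-\tfrac{1-\pi}2\big(H(p)+H(p')\big)\Big].$$
Here $p,p'$ are the predictions on two independent views of $x_i$, and $\mathbf e^{(k)}$ is one-hot. For small $\pi$ its supervised term resembles cross entropy, so we assume that the network can express the smoothed target.

**Theorem 3.** *Let the noise be symmetric of rate $\eta$. Suppose that $h^*\in\mathcal H$ has $R(h^*;y)\le a$, and that $f^\circ=(1-\eta)h^*+(\eta/K)\mathbf 1$ is a pointwise limit of members of $\mathcal F$. There is a value of $\pi$, depending only on $N,K,\eta,a$ and $r$, such that the decision rule $\hat h$ of any minimizer of $L^{\rm GJS}_\pi$ satisfies*
$$\frac{\mathbb E\,R(\hat h;y)}N\le C_{K,\eta}\Big(\frac{\mathrm{OPT}+1}N\Big)^{1/3}.$$

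The proof uses a small $\pi$, where the consistency weight is large. This is the opposite of the limit analyzed in [1].

## 5 Limitations & Future Directions

Our results concern near-global minimizers of losses averaged over the augmentation. They do not show that gradient descent finds them. The numerical constants are large, the dependence on $\gamma$ is probably not sharp, and $\lambda_0$ depends on $a$, $\gamma$ and $\mathrm{OPT}$.

The benchmark is a maximum over subsets, and on a particular training set it can exceed the minimax error of the full set. The guarantees cover only inputs that appear in the loss, with or without labels. Passing to unseen inputs needs a further assumption, as it does with clean labels. Finally, we do not know whether the exponent $1/3$ in Theorem 3 can be raised to $1$.

## 6 Final Remarks

On a finite sample, the consistency term replaces a network's capacity to memorize by its capacity to memorize consistently. With two views and a free weight, it attains the minimax error up to a constant factor for every softmax architecture and augmentation. One view cannot do this, and many views lose a logarithmic factor.

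## A Proofs

### A.1 OPT's Connection to Memorization

*Proof of Proposition 1.* **Lower bound.** Draw $y$ uniformly from a binary cube in $\mathcal Y(S)$ with $|S|=\mathrm{Cap}$. Given that label $i$ is resampled, $y_i$ is uniform on two values and independent of $\tilde y$. Every estimator therefore errs at $i$ with probability at least $\eta/2$.

If $|S|=\lfloor a\rfloor$, then $\mathcal Y(S)=[K]^S$. Hence $r\ge1+\mathrm{Cap}\ge a$.

**Upper bounds.** Let $\psi$ return a member of $\mathcal Y(S)$ closest to $\tilde y$. If $d(y',y)=k$, then $d(y',\tilde y)-d(y,\tilde y)$ is a sum of $k$ independent terms in $[-1,1]$, each of mean $1-\eta$. Hoeffding's inequality and a union bound give
$$\Pr\big(d(\psi(\tilde y),y)\ge s\big)\le\min\big\{1,\ |\mathcal Y(S)|\,e^{-(1-\eta)^2s/2}\big\}.$$
Integrating over $s$ gives the first upper bound.

Natarajan's lemma [24, Lemma 29.4] says that a subset of $[K]^n$ has at most $(nK^2)^k$ elements if none of its projections onto more than $k$ coordinates contains a binary cube. The projection of $\mathcal Y(S)$ onto $S'\subseteq S$ lies in $\mathcal Y(S')$, so the lemma applies with $k=\mathrm{Cap}$. ∎

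### A.2 Consistency's Connection to Noise Fitting

Put $\Lambda=11r/a$. For $h\in\mathcal H$, define its inconsistency at $i$ and its capped total inconsistency by
$$u_i(h)=1-\max_k\bar h_i(k),\qquad I(h)=\sum_i\min\{1,\Lambda u_i(h)\}.$$

**Lemma 1.** *Let $y\in[K]^N$ and $\varepsilon\in(0,1]$. Let $\xi_1,\dots,\xi_N$ be independent random vectors in $[-1,1]^K$ with $\xi_i(y_i)=0$ and $\mathbb E\xi_i(k)\le0$ for all $k$. Write $\Xi(f)=\sum_i\langle\xi_i,\bar f_i\rangle$. There is a tail variable $t$ such that, for all $h\in\mathcal H$,*
$$\Xi(h)\le\varepsilon R(h;y)+3I(h)+\frac{14\kappa r}{\varepsilon^2}+\frac t\varepsilon.$$

*Proof.* **Step 1: a decoder.** For each $S$, fix an estimator $\psi_S$ with risk at most $\mathrm{OPT}$ on $\mathcal Y(S)$. One exists because the randomized estimators form a compact set.

A *sketch* is a vector $\omega\in([K]\cup\{\bot\})^N$, with support $S_\omega=\{i:\omega_i\ne\bot\}$. Decode it into a random $w\in[K]^N$ as follows. Separately for each $i$, overwrite $\omega_i$ by a fresh uniform label, apply $\psi_{S_\omega\cup\{i\}}$, and let $w_i$ be the output at $i$. The decoder depends on neither $h$ nor $\xi$, and $w_i$ does not depend on $\omega_i$.

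For $\theta\in(0,1/2]$, $T\subseteq[N]$ and $g\in[K]^N$, let $P_{\theta,T,g}$ be the following product law on sketches. Each $i\in T$ is kept with probability $\theta$, and then receives the label $g_i$ with symmetric noise of rate $\eta$. All other coordinates are $\bot$.

**Step 2: one deviation bound for all rules.** Define
$$\theta_j=\frac{2^{-j}\varepsilon^2}{4\kappa},\qquad Q=\sum_{j\ge0}2^{-j-1}P_{\theta_j,[N],y},$$
and
$$\phi_i(k)=\xi_i(k)-\tfrac\varepsilon2\mathbf 1[k\ne y_i]\in[-\tfrac32,1],\qquad V(w)=\sum_i\phi_i(w_i).$$
For fixed $w$, Hoeffding's lemma gives $\mathbb E_\xi e^{\varepsilon V(w)}\le1$. By Markov's inequality, $t=\max\{0,\log\mathbb E_Qe^{\varepsilon V(w)}\}$ is a tail variable. Here $\mathbb E_Q$ averages over the sketch and the decoder, with $\xi$ fixed. The Donsker–Varadhan inequality gives, for every law $P'$ on sketches,
$$\mathbb E_{P'}V(w)\le\frac{\mathrm{KL}(P'\|Q)+t}{\varepsilon}.\tag{1}$$

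**Step 3: the sketch of a rule.** Fix $h$, write $u_i=u_i(h)$, and let $g_i=\arg\max\bar h_i$. Put
$$T=\{i:\Lambda u_i\le1\},\quad n_0=N-|T|,\quad n_1=|\{i\in T:g_i\ne y_i\}|,\quad U=\sum_{i\in T}u_i.$$
Then $I(h)=n_0+\Lambda U$. Let $j$ be the least index with $\theta_jU\le a/4$, and write $\theta=\theta_j$. Considering $j=0$ and $j\ge1$ separately,
$$\frac1\theta\le\frac{4\kappa}{\varepsilon^2}+\frac{8U}a.\tag{2}$$
Let $P=P_{\theta,T,g}$, and let $G$ be the event $\sum_{i\in S_\omega}u_i\le a/2$. Markov's inequality gives $P(G)\ge1/2$. Put $P'=P(\cdot\mid G)$.

**Step 4: the decoder is accurate on $T$.** Call $S\subseteq T$ *light* if $\sum_{i\in S}u_i\le a$. For light $S$, the rule $h$ witnesses $g|_S\in\mathcal Y(S)$. Given $S_\omega=S$, a sketch from $P$ is $g|_S$ with symmetric noise of rate $\eta$. Therefore
$$\begin{aligned}\mathrm{OPT}&\ge\sum_{i\in T}P\big(i\in S_\omega,\ S_\omega\text{ light},\ \psi_{S_\omega}(\omega)_i\ne g_i\big)\\&\ge\theta\eta\sum_{i\in T}P\big(S_\omega\cup\{i\}\text{ light},\ w_i\ne g_i\big).\end{aligned}$$
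For the second line, restrict the $i$th term to the event that $i$ is kept and resampled. This event has probability $\theta\eta$ and is independent of the other coordinates. Conditionally on it, the estimator's input has the same law as the input used to define $w_i$.

For $i\in T$ we have $u_i\le1/\Lambda\le a/2$, so $S_\omega\cup\{i\}$ is light on $G$. It follows that
$$\mathbb E_{P'}\big|\{i\in T:w_i\ne g_i\}\big|\le\frac{2\,\mathrm{OPT}}{\theta\eta}\le\frac r\theta.\tag{3}$$

**Step 5: the sketch carries little information.** Compare $P$ with $P^\circ=P_{\theta,[N],y}$. A coordinate outside $T$ contributes $-\log(1-\theta)\le2\theta\le\kappa\theta$ to the divergence. A coordinate in $T$ contributes at most $\theta\log(K/\eta)$ if $g_i\ne y_i$, and zero otherwise. Hence $\mathrm{KL}(P\|P^\circ)\le\kappa\theta(n_0+n_1)$.

To account for the conditioning, use the identity
$$P(G)\,\mathrm{KL}(P'\|P^\circ)+P(G^c)\,\mathrm{KL}\big(P(\cdot\mid G^c)\|P^\circ\big)=\mathrm{KL}(P\|P^\circ)+H\big(P(G),P(G^c)\big).$$
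Together with $P(G)\ge1/2$ and $Q\ge2^{-j-1}P^\circ$, it gives
$$\mathrm{KL}(P'\|Q)\le2\kappa\theta(n_0+n_1)+(j+3)\log2\le\frac{\varepsilon^2}2(n_0+n_1)+\frac\varepsilon\theta.\tag{4}$$
The last step uses $\varepsilon/\theta\ge8\cdot2^j$.

**Step 6: combining the bounds.** By (3) and the range of $\phi_i$,
$$\mathbb E_{P'}V(w)\ge\sum_{i\in T}\xi_i(g_i)-\frac\varepsilon2n_1-\frac{5r}{2\theta}-\frac32n_0.$$
With (1), (4) and $r\ge1$, this yields
$$\sum_{i\in T}\xi_i(g_i)\le\varepsilon n_1+2n_0+\frac{7r}{2\theta}+\frac t\varepsilon.$$
Since $\bar h_i(g_i)=1-u_i$, we also have
$$\Xi(h)\le\sum_{i\in T}\xi_i(g_i)+2U+n_0,\qquad n_1\le R(h;y)+U.$$
Substituting these and (2),
$$\Xi(h)\le\varepsilon R(h;y)+3n_0+\Big(3+\frac{28r}a\Big)U+\frac{14\kappa r}{\varepsilon^2}+\frac t\varepsilon.$$
Finally, $r\ge a$ gives $3+28r/a\le3\Lambda$. ∎

We now pass to soft predictions. Let $E_1,\dots,E_K$ be independent standard exponential variables. For a positive vector $v$, put $\sigma(v)=\arg\min_kE_k/v_k$, so that $\Pr(\sigma(v)=k)=v_k/\sum_lv_l$.

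For $f=\operatorname{softmax}\circ z\in\mathcal F$, the rule $h_E=\sigma\circ f=\arg\max(z-\log E)$ belongs to $\mathcal H$, and $\mathbb E_Eh_E=f$ pointwise.

**Lemma 2.** *For all $f\in\mathcal F$, $y\in[K]^N$ and $\tau\in(0,1/2]$,*
$$\mathbb E_EI(h_E)\le8\tau R(f;y)+\frac{4\Lambda}\tau\operatorname{Con}_2(f).$$

*Proof.* Let $p$ and $v$ be positive vectors with $\sum_kp_k=1$. Consider the vector with entry $\min(p_k,v_k)$ at $k$ and entries $\max(p_l,v_l)$ elsewhere. If $k$ wins for this vector, then $\sigma(p)=\sigma(v)=k$. Summing over $k$,
$$\Pr\big(\sigma(p)\ne\sigma(v)\big)\le1-\frac{\sum_k\min(p_k,v_k)}{\sum_k\max(p_k,v_k)}\le\|p-v\|_1.\tag{5}$$
For positive probability vectors $p,q$, Pinsker's inequality gives
$$D_{\rm JS}(p,q)=\sum_k\frac{p_k+q_k}2\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{p_k}{p_k+q_k}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big)\ge\frac14\sum_k\frac{(p_k-q_k)^2}{p_k+q_k}.\tag{6}$$

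Fix $i$ and a positive probability vector $q$, and consider the box $\prod_k[(1-\tau)q_k,(1+\tau)q_k]$. Let $F$ be the event that $\sigma$ is not constant on the box. The map $\sigma$ equals $k$ throughout the box if $k$ wins at its least favorable corner. This has probability
$$\frac{(1-\tau)q_k}{(1-\tau)q_k+(1+\tau)(1-q_k)}\ge q_k-4\tau q_k(1-q_k).$$
Hence $\Pr(F)\le4\tau(1-\sum_kq_k^2)\le8\tau(1-q_{y_i})$.

Let $p^c$ be the coordinatewise projection of $p$ onto the box. With $s=|p_k-q_k|$, we have $|p_k-p_k^c|=(s-\tau q_k)_+$ and $p_k+q_k\le s+2q_k$. Maximizing a quadratic in $q_k$ gives
$$(s-\tau q_k)(s+2q_k)\le\frac{(2+\tau)^2}{8\tau}s^2\le\frac{s^2}\tau.$$
So $|p_k-p_k^c|\le s^2/(\tau(p_k+q_k))$, and (6) yields $\|p-p^c\|_1\le4D_{\rm JS}(p,q)/\tau$.

Now let $p$ be the prediction of $f$ on a random view of $x_i$. For each $E$, we have $u_i(h_E)\le\Pr_p(\sigma(p)\ne\sigma(q))$. Outside $F$, $\sigma(q)=\sigma(p^c)$ for every $p$. Therefore
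$$\min\{1,\Lambda u_i(h_E)\}\le\mathbf 1_F+\Lambda\Pr_p\big(\sigma(p)\ne\sigma(p^c)\big).$$
By (5), the expectation over $E$ is at most
$$8\tau(1-q_{y_i})+\frac{4\Lambda}\tau\,\mathbb E_pD_{\rm JS}(p,q).$$
Average over $q$, taken to be the prediction on an independent view of $x_i$, and sum over $i$. ∎

Both $\Xi$ and $R$ are affine in $f$. Applying Lemma 1 to $h_E$, averaging over $E$, and using Lemma 2 with $\tau=\varepsilon/24$, we obtain for all $f\in\mathcal F$
$$\Xi(f)\le2\varepsilon R(f;y)+\frac{288\Lambda}\varepsilon\operatorname{Con}_2(f)+\frac{14\kappa r}{\varepsilon^2}+\frac t\varepsilon.\tag{7}$$

*Proof of Theorem 1.* Take
$$\xi_i(k)=\tfrac12\big(\mathbf 1[\tilde y_i=k]-\mathbf 1[\tilde y_i=y_i]+\gamma\mathbf 1[k\ne y_i]\big).$$
By the margin condition, these vectors satisfy the assumptions of Lemma 1. Moreover,
$$2\Xi(f)=d(y,\tilde y)-R(f;\tilde y)+\gamma R(f;y).$$
Apply (7) with $\varepsilon=\gamma/8$, multiply by $2$, and subtract $\frac\gamma2R(f;y)$. The resulting constants are $2\cdot288\cdot11\cdot8\le2^{16}$, $2\cdot14\cdot64\le2^{11}$ and $16$. ∎

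### A.3 Noise Robustness

*Proof of Theorem 2.* The mean of $m$ vectors is the average of their pairwise means. Concavity of entropy therefore gives $\operatorname{Con}_2\le\operatorname{Con}_m$.

Let $h^*\in\mathcal H$ satisfy $R(h^*;y)\le a$. For $m$ one-hot predictions, $D_{\rm GJS}$ is the entropy of their empirical distribution. Suppose $J$ of them differ from $y_i$. The wrong classes contribute at most $(J/m)\log m$ to this entropy, and class $y_i$ contributes at most $J/m$. Hence $\operatorname{Con}_m(h^*)\le a(1+\log m)$. Also, $R(h^*;\tilde y)\le d(y,\tilde y)+a$.

The loss is bounded and continuous in the predictions, and $h^*$ is a pointwise limit of members of $\mathcal F$. By dominated convergence, $L_{\lambda,m}(\hat f)\le L_{\lambda,m}(h^*)+1$. Thus
$$R(\hat f;\tilde y)-d(y,\tilde y)+\lambda_0\operatorname{Con}_2(\hat f)\le a+1+\lambda a(1+\log m)\le2\lambda a(1+\log m),$$
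where we used $a+1\le2r\le\lambda a$. Inserting this into Theorem 1 proves the first claim. The second follows from $\mathbb Et\le1$ and $r\le2(\mathrm{OPT}+1)/\eta$. ∎

*Proof of Corollary 1.* After hiding, the noise has margin $\gamma/2$, so Theorem 2 applies with weight $2\lambda_0$. It remains to show that $\mathrm{OPT}\le2\,\mathrm{OPT}_{\rm test}$. Given all the noisy labels on $S$, split $S$ into two parts by fair coins. Predict each part from the other with the optimal test estimator. Each part has expected error at most $\mathrm{OPT}_{\rm test}$. ∎

### A.4 The Number of Views

In this subsection, $\gamma=1-\eta$.

*Proof of Proposition 2.* **Bound on OPT.** Assign each input to a coordinate $c\in\{1,2\}$ on which it has mass at least $1/2$. Let $h$ witness $y\in\mathcal Y(S)$, and call an input in group $c$ exceptional if $y_i\ne h(\mathbf b_c)$. Each exception uses at least $1/2$ of the budget, so there are at most $2a$ of them.

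Estimate all labels in a group by its noisy majority. Consider a group with $n$ members and $k$ exceptions. If $n\le4k$, there are at most $4k$ errors. Otherwise, the signed vote for $h(\mathbf b_c)$ has mean $\gamma(n-2k)\ge\gamma n/2$. By Hoeffding's inequality, the expected error is then at most $k+ne^{-\gamma^2n/8}\le k+3/\gamma^2$. Summing over the two groups gives the bound.

**Lower bound.** Draw $y$ uniformly from $\{1,2\}^N$, and set
$$x_i=\tfrac12(\mathbf b_{y_i}+\mathbf b_{i+2}).\tag{8}$$
Affine logits take arbitrary values on the basis vectors, so some rule fits $y$ exactly.

The pooled distribution is a function of $\tilde y$ and the four counts $n_{ck}=|\{i:y_i=c,\ \tilde y_i=k\}|$. Given these, exchangeability shows that an index with $\tilde y_i=k$ has $y_i=c$ with probability $n_{ck}/(n_{1k}+n_{2k})$. Counting only the views $\mathbf b_{i+2}$,
$$\mathbb E\,R(\hat f;y)\ge\frac12\sum_{k=1}^2\mathbb E\min(n_{1k},n_{2k}).$$
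Each count has mean at least $\eta N/4$ and standard deviation at most $\sqrt N/2$. Each expected minimum is therefore at least $\eta N/4-\sqrt N$. Some fixed $y$ has error at least this average. ∎

*Proof of Proposition 3.* **Case $\lambda\le1/2$.** Use the inputs (8) with any $y$, and let $n=d(y,\tilde y)$. The rule with $h(\mathbf b_c)=c$ for $c\in\{1,2\}$ and $h(\mathbf b_{i+2})=\tilde y_i$ has
$$L_{\lambda,m}(h)\le n/2+\lambda n\log2\le0.85\,n.$$
Every $f$ has $L_{\lambda,m}(f)\ge R(f;\tilde y)\ge n-R(f;y)$. So every minimizer has $R(\hat f;y)\ge0.15\,n-1$. Since $n\sim\mathrm{Bin}(N,\eta/2)$, this exceeds the claimed bound with probability tending to one.

**Case $\lambda>1/2$.** Put $n=\lceil a\log m/(8\gamma)\rceil$ and $\alpha=a/N$. Take $n$ copies of $\mathbf b_2$ with label $2$, and $N-n$ copies of $(1-\alpha)\mathbf b_1+\alpha\mathbf b_2$ with label $1$. A rule with $h(\mathbf b_c)=c$ has risk at most $a$.

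Let $W=\sum_ix_i(2)\,(2\cdot\mathbf 1[\tilde y_i=2]-1)$. Its mean is at most $\gamma n$ and its variance is at most $n+1$. Thus $W\le2\gamma n$ with probability tending to one, and we work on this event.

Suppose a minimizer has $R(\hat f;y)<n/4$. Let $p_c$ be its probability of class $2$ at $\mathbf b_c$. Then $p_2>3/4$ and $p_1=O(n/N)=o(1)$.

For an input with label $1$, exactly one of the $m$ views equals $\mathbf b_2$ with probability $(1-o(1))m\alpha$. If $p_1$ were zero, class $2$ would then contribute $(p_2/m)\log m$ to $D_{\rm GJS}$, and class $1$ would contribute a nonnegative amount by concavity. By uniform continuity,
$$\lambda\operatorname{Con}_m(\hat f)\ge\big(\tfrac38-o(1)\big)a\log m.$$

Compare $\hat f$ with the constant predictor $f_0\equiv\hat f(\mathbf b_1)$, which lies in $\mathcal F$. It has no consistency cost, and $R(f_0;\tilde y)-R(\hat f;\tilde y)=(p_2-p_1)W\le2\gamma n$. Minimality gives
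$$\lambda\operatorname{Con}_m(\hat f)\le2\gamma n+1=\big(\tfrac14+o(1)\big)a\log m.$$
This is a contradiction for large $N$, uniformly in $\lambda$. Hence $R(\hat f;y)\ge n/4$. ∎

### A.5 Robustness of the Original GJS Loss

*Proof of Theorem 3.* Implicit constants depend only on $K$ and $\eta$. We may assume $r\le N$, since otherwise the claim is trivial. Set
$$\varepsilon=(r/N)^{1/3},\qquad\beta=\frac\eta K,\qquad\lambda=\frac{576\Lambda}{\beta\varepsilon},\qquad\pi=\frac1{1+\lambda}.$$
Then $\pi\le\beta\varepsilon$, and each of $1/\varepsilon$, $a$, $a\lambda$ and $r/\varepsilon^2$ is $O(\varepsilon N)$. Let $q_i$ be the law of $\tilde y_i$, so that $q_i(k)=\beta$ for $k\ne y_i$.

**Step 1: the minimizer is consistent and close to $q_i$ at the observed label.** Write $\bar p=(p+p')/2$ and $\mathbf e=\mathbf e^{(\tilde y_i)}$, and let $\nu=\pi\mathbf e+(1-\pi)\bar p$. As in [1, Proposition 2], the scaled loss on a pair of views equals
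$$\mathrm{KL}(\mathbf e\|\nu)+\lambda\,\mathrm{KL}(\bar p\|\nu)+\lambda D_{\rm JS}(p,p').$$
The sum of the first two terms is at least $-\log(\pi+\bar p_{\tilde y_i})$. It is at most $-\log\bar p_{\tilde y_i}$, because $\nu$ minimizes this sum over all second arguments and $\bar p$ is one candidate.

Let $L_0=-\sum_i\log q_i(\tilde y_i)$. When $h^*$ is correct on both views, $f^\circ$ predicts $q_i$ on both. Otherwise its loss is at most $\log(1/\beta)+\lambda$. A minimizer $\hat f$ therefore has
$$L^{\rm GJS}_\pi(\hat f)\le L_0+2a\big(\log(1/\beta)+\lambda\big)+1=L_0+O(\varepsilon N).\tag{9}$$

For the predictions of $\hat f$, put
$$\rho_i=\frac{\pi+\bar p_{\tilde y_i}}{q_i(\tilde y_i)},\qquad B=\sum_i\mathbb E_{\rm views}(\sqrt{\rho_i}-1)^2.$$
The inequality $-\log\rho\ge2(1-\sqrt\rho)=1-\rho+(\sqrt\rho-1)^2$ gives
$$L^{\rm GJS}_\pi(\hat f)\ge L_0+B+\lambda\operatorname{Con}_2(\hat f)-\sum_i(\mathbb E_{\rm views}\rho_i-1).\tag{10}$$

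Let $\zeta_i(k)=\mathbf 1[\tilde y_i=k]/q_i(k)$, which has mean one. The vectors $\xi_i(k)=\beta(\zeta_i(k)-\zeta_i(y_i))$ satisfy the assumptions of Lemma 1, and
$$\sum_i(\mathbb E_{\rm views}\rho_i-1)\le\frac{\pi N}\beta+\sum_i\big(\zeta_i(y_i)-1\big)+\frac{\Xi(\hat f)}\beta.$$
The first term is at most $\varepsilon N$, and the second has mean zero. By (7), the third is at most $\frac\lambda2\operatorname{Con}_2(\hat f)+O(\varepsilon N+t/\varepsilon)$. Combining this with (9) and (10), and taking expectations,
$$\mathbb E\big[B+\lambda\operatorname{Con}_2(\hat f)\big]=O(\varepsilon N).\tag{11}$$

**Step 2: its decisions are correct.** Apply Lemma 1 again, with parameter $\beta/2$ and the mean-zero vectors $\xi_i'(k)=(\beta-\mathbf 1[\tilde y_i=k])\mathbf 1[k\ne y_i]$. For a tail variable $t'$ and all $h\in\mathcal H$, it gives
$$\frac\beta2R(h;y)\le\sum_{i:\tilde y_i\ne y_i}\bar h_i(\tilde y_i)+3I(h)+O(r+t').\tag{12}$$
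We use (12) for the rounding $h_E$ of $\hat f$, conditioned on the event
$$\mathcal E=\{1\le E_k\le\eta^{-1/2}\text{ for all }k\}.$$
This event has positive probability depending only on $K$ and $\eta$.

On $\mathcal E$, $\sigma(p)=k$ implies $p_k\ge\sqrt\eta/K=\beta+\delta$, where $\delta=(\sqrt\eta-\eta)/K>0$. Suppose this happens for $k=\tilde y_i\ne y_i$. If $p_k'\le\beta$, then $D_{\rm JS}(p,p')\ge\delta^2/8$ by (6). If $p_k'>\beta$, then $\rho_i\ge1+\delta/(2\beta)$. So on $\mathcal E$, the sum in (12) is $O(B+\operatorname{Con}_2(\hat f))$.

Since $I\ge0$, Lemma 2 with $\tau=\varepsilon/2$ gives
$$\mathbb E_E[I(h_E)\mid\mathcal E]=O\big(\varepsilon N+\lambda\operatorname{Con}_2(\hat f)\big).$$

Finally, given $\mathcal E$, each $E_k$ is the smallest with probability $1/K$. In that case $h_E=k$ wherever $\hat h=k$. Hence $R(\hat h;y)\le K\,\mathbb E_E[R(h_E;y)\mid\mathcal E]$. Together with (11) and (12), this yields
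$$\mathbb E\,R(\hat h;y)=O(\varepsilon N)=O\big(N^{2/3}(\mathrm{OPT}+1)^{1/3}\big).\qquad∎$$
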